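# Asymptotically Optimal Factor Bases for Single-Phase Wake-Up Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two wireless nodes that wake up once per period meet at most once in every least common multiple of their periods. One way to keep this delay short is to build all periods from a fixed set of primes, called a factor basis. In this paper we determine what that restriction costs. We consider schedules with one active slot per period, on instances where some such schedule meets all energy and delay constraints. With the energy constraints enforced, the best basis of $k$ primes exceeds the delay bounds by a worst-case factor of $1+(1+o(1))/\sqrt{2k\ln k}$. The first $k$ primes are not optimal: their factor is $1+(1+o(1))/\sqrt{k\ln k}$. The lower bounds are unconditional, hold on networks of maximum degree three, and apply to every method of choosing the periods. The upper bounds come from an explicit rounding of a given schedule.

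We also obtain the exact factors $2$, $3/2$ and $4/3$ for the bases $\{2\}$, $\{2,3\}$ and $\{2,3,5\}$.

## I. Introduction

A battery-powered node saves energy by keeping its radio off for most of the time, and two neighbors can communicate only when both radios are on. The battery thus bounds each wake-up period from below, while the application bounds the time between rendezvous from above.

De Pellegrini, Gomez, Miorandi and Chlamtac [1] gave this trade-off an algebraic form, the WAKE-UP problem, and related it to integer factorization. Periods with few common factors have a large least common multiple, an effect they call *delay drift*. Their heuristics limit it by selecting periods that factor over a basis $B$ of primes. They experiment with $B=\{2\}$ and $B=\{2,3,5\}$, and their conclusions leave the optimal choice of basis and periods open.

Fixing a basis discards schedules, and no algorithm working over that basis can recover them. This leads to the following questions: *If all constraints can be met with unrestricted periods, how much drift can a basis force? Does one finite basis give small drift on every network? Which primes should it contain?*

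For schedules with one active slot per period, we obtain:

- a characterization of the worst-case drift of a basis by maps of the integers that preserve divisibility;
- a lower bound: a basis guaranteeing drift $1+1/m$ has at least $(1-o(1))\,m^2/(4\ln m)$ elements, and its largest element is at least $(1-o(1))\,m^2$;
- an explicit basis attaining both bounds, asymptotically half the size of the shortest initial segment of the primes with the same guarantee;
- the exact worst-case drift of the two bases tested in [1].

Sec. II reviews earlier work and Sec. III defines the problem. Sec. IV contains the characterization and the lower bound, and Sec. V the construction. Sec. VI combines the two, and Sec. VII concludes. The proof of one lemma is deferred to the Appendix.

## II. Related Work

Restricting periods to a convenient family is a standard device in periodic scheduling. Examples are the power-of-two inventory policies of Roundy [2], the integer reductions of Chan and Chin for pinwheel scheduling [3], and harmonic periods in real-time systems [4]. In our setting, the classical rounding to powers of two gives drift at most $2$. It forces any two periods to be comparable under divisibility, although the network may not require this.

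Other works address computational hardness. Besides [1], Schulz and Telha [5] relate the coordination of two periodic activities to factorization. Kleinberg and Mishra [6] prove NP-hardness and give an approximation scheme for the pinwheel problem. These results do not concern the loss caused by a prescribed set of primes.

We use two results from number theory. The first is the prime number theorem in almost all short intervals [7], [8]. The second counts the primes in a numerical semigroup with two generators; it was conjectured by Ramírez Alfonsín and Skałba [9] and proved by Ding, Zhai and Zhao [10]. Both are stated below. We also use three standard tools: compactness, the one-dimensional Brunn–Minkowski inequality, and the carrying of accumulated rounding error, as in Beatty sequences.

### Main contributions

The closest work is [1], which compares two bases by simulation and discusses special instances whose constraints already factor over the basis. We know of no earlier bound showing how the worst-case drift decreases with the size of the basis. We determine this dependence, including the leading constant.

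## III. System Model

| Symbol | Definition |
|---|---|
| $n_i$ | wake-up period of node $i$ |
| $L_i$, $U_i$ | energy and delay bounds of node $i$ |
| $B$ | factor basis: a finite nonempty set of primes |
| $\langle B\rangle$ | positive integers with all prime factors in $B$ |
| $\rho(B)$ | worst-case drift of $B$ |
| $\mu$ | Lebesgue measure |

*Table I. Main notation.*

We use the slotted model of [1]. An instance is a finite graph with positive integers $L_i,U_i$ at each node. Node $i$ is active in the slots $\alpha_i+n_i\mathbb Z$. By the Chinese Remainder theorem, neighbors $i,j$ meet if and only if $\gcd(n_i,n_j)\mid\alpha_i-\alpha_j$, and then they meet every $\operatorname{lcm}(n_i,n_j)$ slots. Nothing is lost by taking all $\alpha_i=0$, so we identify a schedule with its periods.

**Definition 1.** A schedule is *feasible* if $n_i\ge L_i$ for all $i$. Its *drift* is the maximum of $\operatorname{lcm}(n_i,n_j)/U_i$ over ordered pairs of neighbors. It is *tight* if it is feasible and has drift at most $1$. It is a *$B$-schedule* if all $n_i\in\langle B\rangle$.

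In [1], feasible and tight schedules of this form are called strictly feasible and strictly tight.

**Definition 2.** The *worst-case drift* $\rho(B)$ is the supremum, over instances having a tight schedule, of the least drift of a feasible $B$-schedule.

**Problem 1 (FACTOR BASIS).** Given $k$, determine $\rho_k=\inf\{\rho(B):|B|=k\}$.

### A. Key Assumptions

- Every node has one active slot per period, as in the output of BFS WAKE-UP [1].
- The basis is fixed before the instance. The periods may depend on the whole instance.
- Drift is measured on the worst link, whereas the experiments in [1] report an average.
- The graph is arbitrary, and no geometric model is imposed.

## IV. Characterization of the Factor Basis Problem

We first remove the network from the problem. Write $\mathbb N=\{1,2,\dots\}$.

**Definition 3.** A *$\rho$-rounding* is a map $f:\mathbb N\to\mathbb N$ such that, for all $s,t$,
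$$t\le f(t)\le\rho t,\qquad s\mid t\ \Rightarrow\ f(s)\mid f(t).$$
It is *over $B$* if its values lie in $\langle B\rangle$.

For $R\ge2$, define the network $\mathcal N_R$ as follows.

- For each $t\le R$ there is a path $v_{t,1},\dots,v_{t,R}$. Its nodes have $L=Rt$ and $U=Rt+1$.
- For each $s<t\le R$ with $s\mid t$ there is a node $u_{s,t}$, adjacent to $v_{s,t}$ and $v_{t,s}$. It has $L=Rs$ and $U=Rt+1$.

The maximum degree is at most three, and $n_i=L_i$ is a tight schedule. Each $U_i$ exceeds the energy bounds of $i$ and its neighbors, as assumed in [1]. All feasible periods are at least $R$, so our lower bounds do not rely on short periods.

**Theorem 1.**

(i) *If a $\rho$-rounding over $B$ exists, then $\rho(B)\le\rho$.*

(ii) *Let $1\le\rho<2$. If $\mathcal N_R$ has a feasible $B$-schedule of drift at most $\rho$ for infinitely many $R$, then a $\rho$-rounding over $B$ exists. In particular, one exists if $\rho(B)\le\rho$.*

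*Proof.* (i) Given a tight schedule, use the periods $f(n_i)\ge L_i$. For neighbors $i,j$, both $f(n_i)$ and $f(n_j)$ divide $f(\operatorname{lcm}(n_i,n_j))\le\rho U_i$.

(ii) Take such a schedule with $R$ so large that $\rho'=\rho(1+1/R)<2$. If $v$ lies on path $t$ and $u$ is a neighbor of $v$, then
$$\operatorname{lcm}(n_u,n_v)\le\rho'Rt<2n_v,$$
so $n_u\mid n_v$. Hence path $t$ has a common period $P_t\in[Rt,\rho'Rt]$. The period of $u_{s,t}$ divides $P_s$ and is at least $Rs>P_s/2$, so it equals $P_s$. It also divides $P_t$, and thus $P_s\mid P_t$.

The map $F_R(t)=P_t/P_1$ therefore preserves divisibility, has values in $\langle B\rangle$, and satisfies
$$F_R(t)\le2t,\qquad F_R(t)/t\le\rho'F_R(s)/s\qquad(s,t\le R).$$
Each $F_R(t)$ has finitely many possible values. A diagonal subsequence in $R$ gives a limit $F:\mathbb N\to\langle B\rangle$ with the same properties and with $\rho$ in place of $\rho'$.

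Let $c=\inf_sF(s)/s\ge1/\rho$, and choose $s_j$ with $F(s_j)/s_j\to c$. The maps $f_j(t)=F(s_jt)/F(s_j)$ preserve divisibility, have values in $\langle B\rangle$, and satisfy
$$\frac{c\,s_j}{F(s_j)}\,t\le f_j(t)\le\rho t.$$
A second diagonal subsequence converges to a $\rho$-rounding over $B$. ∎

The rest of this section proves the lower bound.

**Theorem 2.** *Fix $a\in(0,1)$. If a $(1+1/m)$-rounding over $B$ exists, and in particular if $\rho(B)\le1+1/m$, then*
$$\bigl|B\cap(am^2,m^2]\bigr|\ \ge\ \bigl((1-a)^2-o(1)\bigr)\frac{m^2}{4\ln m}$$
*as $m\to\infty$, uniformly in $B$.*

A rounding must increase every prime outside $B$. Where the rounding is multiplicative, the relative increases accumulate, so multiplicativity must fail somewhere. We show that it can fail only among values with a large common divisor. Distinct values of that kind are far apart, and this limits how many primes can be increased.

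### A. Circuits

Fix an integer $m\ge2$ and a $(1+1/m)$-rounding $f$. Then $f(1)=1$. Put
$$\varepsilon=\ln(1+1/m)<1/m,\qquad w(t)=\ln\frac{f(t)}t\in[0,\varepsilon].$$
Call $t$ *moved* if $f(t)>t$. All asymptotic estimates below are uniform in $f$.

**Lemma 1.** *Let $n,P\in\mathbb N$ satisfy $n\le P\le(1+1/m)^2n$. Let $z_1,\dots,z_r$ be divisors of $P$ such that each $P/z_i$ divides $f(n)$, and let $g=\gcd(z_1,\dots,z_r)$. Then $f(n)=Ph/g$ for a positive integer $h$ with $|h-g|<2g/m$. In particular, $f(n)=P$ if $g\le m/2$.*

*Proof.* Each $z_if(n)/P$ is an integer. By Bézout's identity, so is $h=gf(n)/P$. Moreover,
$$1-2/m<(1+1/m)^{-2}\le h/g\le1+1/m.\qquad∎$$

For a finite set $T\subset\mathbb N$, let $\Pi(T)$ be the product of its elements and let $W(T)=\sum_{t\in T}w(t)$. We call $T$:

- *separated* if $f$ is injective on $T$;
- *free* if $f(\Pi(T'))=\prod_{t\in T'}f(t)$ for every $T'\subseteq T$;
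- a *circuit* if it is separated and not free, while all its proper subsets are free.

A separated set is either free or contains a circuit. A free set satisfies
$$W(T)=w(\Pi(T))\le\varepsilon.\tag{1}$$

**Lemma 2.** *Let $T$ be a circuit and let $g=\gcd\{f(t):t\in T\}$. Then $|T|\ge2$ and:*

(i) *$f(\Pi(T))=\frac hg\prod_{t\in T}f(t)$ for a positive integer $h$ with $0<|h-g|<2g/m$;*

(ii) *$m/2<g\le\bigl(\max f(T)-\min f(T)\bigr)/(|T|-1)$;*

(iii) *if $g<m$, then $W(T)>1/g$.*

*Proof.* Sets with at most one element are free. So $T$ splits into two nonempty free sets, and $W(T)\le2\varepsilon$ by (1). Let $n=\Pi(T)$ and $P=\prod_{t\in T}f(t)=ne^{W(T)}$. For $t\in T$, the number $P/f(t)=f(n/t)$ divides $f(n)$. Lemma 1 applies, and $h\ne g$ because $T$ is not free. This proves (i) and $g>m/2$. The rest of (ii) holds because the $f(t)$ are distinct multiples of $g$.

Finally, $w(n)=W(T)+\ln(h/g)$. If $g<m$, then $h>g$ would give $w(n)\ge\ln(1+1/g)>\varepsilon$. Hence $h<g$, and $w(n)\ge0$ gives $W(T)\ge\ln\frac g{g-1}>1/g$. ∎

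### B. Density of moved integers

Apart from a negligible set, the moved integers have very few distinct images. The proof is in the Appendix.

**Lemma 3.** *Let $\ell=\ln^2m$, and let $J\subseteq[1,2m^2]$ be an interval of length at most $m\ell$. There is a set $X\subseteq J$ of at most $m^{o(1)}$ integers such that at most $2m$ moved integers $t$ have $f(t)\in J\setminus X$.*

The next lemma bounds the preimage of such a set, even after thickening. It is the source of the sharp constant.

**Lemma 4.** *Let $0<D<m$, $y>0$ and $\delta>0$. Let $X\subseteq(y-D,y]$ be a set of positive integers with $|X|\delta\le1/D-1/m$. Then*
$$\mu\Bigl(\bigcup_{t:\,f(t)\in X}[te^{-\delta},t]\Bigr)\le\frac yD.$$

*Proof.* For $x\in X$ define the sumset
$$K_x=\bigl(\{0\}\cup\{w(t):f(t)=x\}\bigr)+[0,\delta].$$
The union in the statement is covered by the images of the sets $K_x$ under the maps $z\mapsto xe^{-z}$. These maps are $y$-Lipschitz on $[0,\infty)$, so it suffices to show that $\sum_x\mu(K_x)\le1/D$.

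Split $X$ into $X_1,X_2$ at the point $y-D/2$. Let $\Sigma_i$ be the sumset of all $K_x$ with $x\in X_i$, an empty sum being $\{0\}$. Nonempty compact sets $K,K'\subset\mathbb R$ satisfy $\mu(K+K')\ge\mu(K)+\mu(K')$, since $K+\min K'$ and $\max K+K'$ overlap in only one point. Hence
$$\sum_{x\in X}\mu(K_x)\le\mu(\Sigma_1)+\mu(\Sigma_2).\tag{2}$$

Every element of $\Sigma_1+\Sigma_2$ has the form $W(T)+\xi$, where $T$ is separated, $f(T)\subseteq X$, and $0\le\xi\le1/D-1/m$. There are two cases.

- If $T$ is free, then $W(T)+\xi<1/D$ by (1).
- Otherwise $T$ contains a circuit. That circuit has $g\le D<m$ by Lemma 2(ii), so $W(T)>1/D$ by Lemma 2(iii).

Thus $1/D\notin\Sigma_1+\Sigma_2$.

For an element of a single $\Sigma_i$ we may take $f(T)\subseteq X_i$. The second case is then impossible, as it would give $m/2<g\le D/2$. So $\Sigma_i\subseteq[0,1/D]$. It follows that $\Sigma_1$ and $1/D-\Sigma_2$ are disjoint subsets of $[0,1/D]$, and (2) completes the proof. ∎

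### C. From integers to primes

Let $\psi(y)=\sum_{p^j\le y}\ln p$ be Chebyshev's function. We use the following unconditional result, which is known in a wider range of $\theta$.

**Theorem 3 ([7], [8]).** *As $x\to\infty$, uniformly for $x^{-4/5}\le\theta\le1$,*
$$\int_x^{2x}\bigl|\psi(y+\theta y)-\psi(y)-\theta y\bigr|^2dy=o(\theta^2x^3).$$

*Proof of Theorem 2.* Let $f$ be a $(1+1/m)$-rounding over $B$. Fix $\eta\in(0,1/2)$, and put $D=(1-\eta)m$ and $\delta=m^{-3/2}$.

Partition $[1,2m^2]$ into $O(m/\ell)$ intervals of length $m\ell$, the last possibly shorter. Let $X$ be the union of the sets that Lemma 3 gives for these intervals. Let $\mathcal P$ consist of the primes $p\in(am^2,m^2]\setminus B$ with $f(p)\in X$. Every prime outside $B$ is moved, so $\mathcal P$ contains all but $O(m^2/\ln^2m)$ of the primes in $(am^2,m^2]\setminus B$.

The images of $\mathcal P$ lie in $(am^2,m^2+m]$. Cover this range by consecutive windows $(y_i-D,y_i]$, where $y_i=am^2+iD$. A window meets at most two intervals of the partition, so it contains at most $m^{o(1)}$ points of $X$. For large $m$,
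$$m^{o(1)}\delta\le\eta/m\le1/D-1/m,$$
and Lemma 4 applies in each window. The set $\Omega=\bigcup_{p\in\mathcal P}[pe^{-\delta},p]$ therefore satisfies
$$\mu(\Omega)\le\sum_i\frac{y_i}D=\Bigl(\frac{1-a^2}{2(1-\eta)^2}+o(1)\Bigr)m^2.\tag{3}$$

Put $\theta=e^\delta-1$. For large $m$, the set $\Omega$ lies in $[am^2/2,m^2]$. This range is covered by a bounded number of intervals $[x,2x]$, in each of which $\theta$ has order $x^{-3/4}$. Theorem 3 and the Cauchy–Schwarz inequality give
$$\int_\Omega\frac{\psi(y+\theta y)-\psi(y)}{\theta y}\,dy=\mu(\Omega)+o(m^2).$$
Expand the left side as a sum over prime powers. All terms are nonnegative, and each $p\in\mathcal P$ contributes
$$\ln p\int_{pe^{-\delta}}^{p}\frac{dy}{\theta y}=\frac\delta\theta\ln p=(2+o(1))\ln m.$$
Combine this with (3) and recall that $\eta$ is arbitrary. The number of primes in $(am^2,m^2]\setminus B$ is then at most
$$\Bigl(\frac{1-a^2}2+o(1)\Bigr)\frac{m^2}{2\ln m}.$$
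By the prime number theorem, the interval contains $(1-a+o(1))\,m^2/(2\ln m)$ primes in all. Subtracting proves the theorem, since $1-a-(1-a^2)/2=(1-a)^2/2$. ∎

**Remark 1.** If $B$ is too small to satisfy Theorem 2, then Theorem 1(ii) supplies the hard instances. For all sufficiently large $R$, every feasible $B$-schedule on $\mathcal N_R$ has drift above $1+1/m$.

## V. Basis Design

Lemma 2 suggests giving the moved primes images with a common divisor close to $m$. For $m\ge1$ let
$$S_m=\{xm+y(m+1):x,y\in\mathbb Z_{\ge0}\},$$
$$B_m=\{p\text{ prime}:\ p\notin S_m\ \text{ or }\ p\in\{m,m+1\}\}.$$
The basis $B_m$ contains every prime up to $2m$. Every integer $n\ge m^2-m$ belongs to $S_m$, because its remainder modulo $m$ is at most $\lfloor n/m\rfloor$. Hence $B_m\subseteq[2,m^2]$ for $m\ge2$.

### A. The rounding

**Lemma 5.** *For every prime $p\notin B_m$ there is $g_p\in\langle B_m\rangle$ with $g_pm\le p\le g_p(m+1)$.*

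*Proof.* The set $\Gamma=\{c2^j:1\le c\le2m,\ j\ge0\}$ lies in $\langle B_m\rangle$. Let $g$ be its largest element with $gm\le p$.

If $g<m$, then $g=\lfloor p/m\rfloor$. Writing $p=xm+y(m+1)$, we get $x+y\le g$ and so $p\le g(m+1)$.

If $g\ge m$, write $g=c2^j$ with $m\le c<2m$. Since $(c+1)2^j\in\Gamma$, maximality gives $p<m(c+1)2^j\le g(m+1)$. ∎

Each factor $p\notin B_m$ will be replaced by $g_pm$ or by $g_p(m+1)$, according to the error accumulated so far. Let $\lambda=1+1/m$. Let $\chi$ be the completely multiplicative function with $\chi(p)=p$ for $p\in B_m$ and $\chi(p)=g_pm$ otherwise. Define
$$j(t)=\Bigl\lceil\log_\lambda\frac t{\chi(t)}\Bigr\rceil,\qquad f_m(t)=\chi(t)\lambda^{j(t)}.$$

**Theorem 4.** *For every $m\ge1$, the map $f_m$ is a $(1+1/m)$-rounding over $B_m$. Hence $\rho(B_m)\le1+1/m$.*

*Proof.* By definition, $t\le f_m(t)<\lambda t$ and $f_m(1)=1$. If $p\in B_m$, then $f_m(pt)=pf_m(t)$. If $p$ is a prime outside $B_m$, then $0\le\log_\lambda(p/\chi(p))\le1$ by Lemma 5. So $j(pt)-j(t)\in\{0,1\}$, and
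$$f_m(pt)/f_m(t)\in\{g_pm,\ g_p(m+1)\}\subseteq\langle B_m\rangle.$$
Multiplying by one prime at a time shows that $f_m$ has values in $\langle B_m\rangle$ and preserves divisibility. Now apply Theorem 1(i). ∎

Ding, Zhai and Zhao [10, Thm. 1.1] prove the following for coprime integers $1<c<d$. Among the primes up to $cd-c-d$, the proportion of the form $cx+dy$ with integers $x,y\ge0$ tends to $1/2$ as $c\to\infty$. With $c=m$ and $d=m+1$ this gives
$$|B_m|=(1+o(1))\frac{m^2}{4\ln m}.\tag{4}$$

### B. Example

Take $m=3$, so that $B_3=\{2,3,5\}$. Two neighbors with periods $7$ and $13$ meet every $91$ slots. Here $\chi(7)=6$ and $\chi(13)=12$, which gives $f_3(7)=8$ and $f_3(13)=16$. A multiplicative rule would send $91$ to $128>\frac43\cdot91$. Instead $f_3(91)=96$, which is within the bound and is still divisible by both $8$ and $16$.

### C. Particular cases

For the three smallest bases, Theorem 4 is exact.

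**Theorem 5.** *$\rho(\{2\})=2$, $\rho(\{2,3\})=3/2$ and $\rho(\{2,3,5\})=4/3$.*

*Proof.* These bases are $B_1,B_2,B_3$. Suppose that $\rho(B_m)<\lambda=1+1/m$ for some $m\le3$. Theorem 1(ii) gives a $\rho$-rounding $f$ over $B_m$ with $\rho<\lambda$. The ratio $r_p(t)=f(pt)/f(t)$ lies in $\langle B_m\rangle\cap(p/\lambda,p\lambda)$.

For the prime $p=2m+1$, we claim that $r_p(t)\in\{2m,2m+2\}$ for all $t$. For $m=1,2$ there are no other candidates. For $m=3$ we have $r_7\in\{6,8,9\}$ and $r_{11}\in\{9,10,12\}$. Suppose that $r_7(t)=9$. Computing $f(77t)/f(t)$ in two ways gives
$$9\,r_{11}(7t)=r_{11}(t)\,r_7(11t).$$
The left side is $81$, $90$ or $108$, which forces $r_7(11t)=9$. For both $s=t$ and $s=11t$ we then have $1\le f(s)/s<\frac79\cdot\frac43=\frac{28}{27}$. Hence $27/28<r_{11}(t)/11<28/27$, which excludes $9$, $10$ and $12$. This proves the claim.

It follows that $\log_\lambda(f(p^j)/p^j)\equiv-j\beta\pmod 1$ for all $j\ge0$, where $\beta=\log_\lambda\frac p{2m}$. Since $p\nmid2m(m+1)$, the number $\beta$ is irrational, so these values are dense modulo $1$. But they all lie in $[0,\log_\lambda\rho]$, and $\log_\lambda\rho<1$. This is a contradiction. ∎

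## VI. Worst-Case Performance Evaluation

We can now solve Problem 1 asymptotically and compare the answer with the most natural basis. Let $p_k$ be the $k$-th prime.

**Theorem 6.** *The least size of a basis with $\rho(B)\le1+1/m$ is $(1+o(1))\,m^2/(4\ln m)$ as $m\to\infty$. Moreover, as $k\to\infty$,*
$$\rho_k=1+\frac{1+o(1)}{\sqrt{2k\ln k}},\qquad \rho(\{p_1,\dots,p_k\})=1+\frac{1+o(1)}{\sqrt{k\ln k}}.$$

*Proof.* The first statement follows from Theorem 4 and (4), together with Theorem 2 for arbitrarily small $a$.

Fix $\gamma>0$ and let $m=\lfloor\gamma\sqrt{2k\ln k}\rfloor$, so that $m^2/(4\ln m)\sim\gamma^2k$. Enlarging a basis cannot increase its drift. For large $k$, the first statement therefore gives $\rho_k\le1+1/m$ if $\gamma<1$, and $\rho_k\ge1+1/m$ if $\gamma>1$. Letting $\gamma\to1$ gives the formula for $\rho_k$.

For $B=\{p_1,\dots,p_k\}$, let $m=\lfloor\gamma\sqrt{p_k}\rfloor$ with $k$ large. If $\gamma=1$, then $B_m\subseteq B$ and $\rho(B)\le1+1/m$. If $\gamma>1$, fix $a\in(\gamma^{-2},1)$. Then $B$ misses $(am^2,m^2]$, and Theorem 2 gives $\rho(B)>1+1/m$. The result follows from $p_k\sim k\ln k$. ∎

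| $m$ | $B_m$ | $\rho(B_m)$ |
|---|---|---|
| 1 | 2 | $=2$ |
| 2 | 2, 3 | $=3/2$ |
| 3 | 2, 3, 5 | $=4/3$ |
| 4 | 2, 3, 5, 7, 11 | $\le5/4$ |
| 5 | 2, 3, 5, 7, 13, 19 | $\le6/5$ |
| 6 | 2, 3, 5, 7, 11, 17, 23, 29 | $\le7/6$ |

*Table II. The first six bases and their worst-case drift.*

**Remark 2.** In the simulations of [1], the basis $\{2,3,5\}$ produced more average drift than $\{2\}$. This is consistent with Theorem 5. There, each node initially selects a period from its own bounds alone, whereas $\rho(B)$ concerns the best coordinated selection.

## VII. Conclusions

For single-phase schedules, we have determined to first order the worst-case drift of the best factor basis of a given size. A target of $1+1/m$ requires about $m^2/(4\ln m)$ primes. It is met on every instance with a tight schedule by the primes that are not sums of copies of $m$ and $m+1$, together with $m$ and $m+1$ when prime.

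Several questions remain. Our rounding starts from a tight schedule and does not find one, so it is not by itself a scheduling protocol. The compactness argument does not quantify how large the hard networks must be, and we do not claim that they have a geometric realization. Finally, we have proved the equality $\rho(B_m)=1+1/m$ only for $m\le3$.

## References

[1] F. De Pellegrini, K. Gomez, D. Miorandi and I. Chlamtac, "Distributed wake-up scheduling for energy saving in wireless networks," arXiv:1106.1516, 2011.

[2] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Science*, vol. 31, 1985.

[3] M. Y. Chan and F. Y. L. Chin, "General schedulers for the pinwheel problem based on double-integer reduction," *IEEE Trans. Computers*, vol. 41, 1992.

[4] M. Mohaqeqi et al., "On the problem of finding optimal harmonic periods," in *Proc. RTNS*, 2016.

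[5] A. S. Schulz and C. Telha, "Integer factorization and Riemann's hypothesis: Why two-item joint replenishment is hard," arXiv:2007.09045, 2020.

[6] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[7] B. Saffari and R. C. Vaughan, "On the fractional parts of $x/n$ and related sequences. II," *Ann. Inst. Fourier*, vol. 27, pp. 1–30, 1977.

[8] A. Zaccagnini, "Primes in almost all short intervals," *Acta Arith.*, vol. 84, pp. 225–244, 1998. See also the survey arXiv:1603.02952, Sec. 3.2.

[9] J. L. Ramírez Alfonsín and M. Skałba, "Primes in numerical semigroups," *C. R. Math. Acad. Sci. Paris*, vol. 358, pp. 1001–1004, 2020.

[10] Y. Ding, W. Zhai and L. Zhao, "On a conjecture of Ramírez Alfonsín and Skałba II," arXiv:2309.09796, 2023.

## Appendix: Proofs

We keep the notation of Sec. IV-A.

### A. Combining chains

A *chain to $s$* is a sequence $1=s_0\mid s_1\mid\dots\mid s_r=s$. Its *labels* are the integers $f(s_i)/f(s_{i-1})$. Two chains *conflict* if a label of one and a label of the other have greatest common divisor larger than $m/2$.

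**Lemma 6.** *If there are pairwise non-conflicting chains to $s^{(1)},\dots,s^{(q)}$, then $\sum_iw(s^{(i)})\le\varepsilon$.*

*Proof.* Consider two non-conflicting chains, $(s_i)$ to $s$ and $(s'_j)$ to $s'$. We show by induction on $i+j$ that
$$f(s_is'_j)=f(s_i)f(s'_j).$$
This is clear if $i=0$ or $j=0$. Otherwise put $n=s_is'_j$ and $P=f(s_i)f(s'_j)$, and consider the labels $z=f(s_i)/f(s_{i-1})$ and $z'=f(s'_j)/f(s'_{j-1})$. By induction, $P/z=f(s_{i-1}s'_j)$ and $P/z'=f(s_is'_{j-1})$, and both divide $f(n)$. Since $\gcd(z,z')\le m/2$, Lemma 1 gives $f(n)=P$.

Hence $w(ss')=w(s)+w(s')$. Moreover, $s_0,\dots,s,ss'_1,\dots,ss'$ is a chain whose labels are those of the two given chains, so it conflicts with none of the others. Repeating the argument gives $\sum_iw(s^{(i)})=w\bigl(\prod_is^{(i)}\bigr)\le\varepsilon$. ∎

### B. Proof of Lemma 3

Assume that $m$ is large. For each value $x\in J$ of $f$, let $t_x$ be its least preimage. These integers form a separated set. Choose a maximal family $\mathcal C$ of pairwise disjoint circuits in that set, and let $X$ be the image under $f$ of their union.

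*Few moved integers have image outside $X$.* By maximality, the $t_x$ with $x\notin X$ form a free set. The moved preimages of $x$ lie in $[t_x,x)$, so there are at most $x-t_x\le x\,w(t_x)$ of them. By (1), their total number over $x\in J\setminus X$ is at most $2m^2\varepsilon<2m$. It remains to bound $|X|$.

*Each circuit gives a chain.* For $T\in\mathcal C$, the integers $g,h$ of Lemma 2 satisfy
$$m/2<g\le m\ell,\qquad |T|\le2\ell+1,\qquad 0<|h-g|<2\ell.$$
Let $n=\Pi(T)$ and pick $t\in T$. Then
$$\bigl|w(n)-w(t)-w(n/t)\bigr|=\Bigl|\ln\frac hg\Bigr|\ge\ln\Bigl(1+\frac1g\Bigr)\ge\frac1{2m\ell}.$$
Since $w\ge0$, one of $n$, $t$, $n/t$, which we call $s_T$, satisfies
$$w(s_T)\ge\frac1{4m\ell}.\tag{5}$$
The integer $s_T$ is the product of a subset of $T$. Multiplying the elements of that subset one at a time gives a chain to $s_T$. Proper subsets of $T$ are free, so the labels of this chain belong to
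$$Z_T=\{f(t),\ f(t)h/g:\ t\in T\}.$$
This set has $O(\ell)$ elements, all of them positive integers. Since $|f(t)h/g-f(t)|<2f(t)/m\le4m$, all the sets $Z_T$ lie in one interval $J'\subseteq[1,3m^2]$ of length at most $m\ell+8m$.

*Each chain has few conflicts.* Let $\tau$ be the largest number of divisors of an integer up to $3m^2$. The classical divisor bound gives $\tau=m^{o(1)}$. We use two counts.

- Given $z\in J'$, only $O(\tau\ell)$ integers $z'\in J'$ have $\gcd(z,z')>m/2$. Indeed, each divisor of $z$ above $m/2$ has $O(\ell)$ multiples in $J'$.
- Given $z'\in J'$, at most $1+4\tau\ell$ circuits $T\in\mathcal C$ have $z'\in Z_T$. Indeed, a value $f(t)$ determines $t$ and its circuit, so the case $z'=f(t)$ accounts for at most one. If $z'=f(t)h/g$, then $h\mid z'$ because $g\mid f(t)$. There are at most $\tau$ choices of $h$, then at most $4\ell$ choices of $g$, and these determine $f(t)=z'g/h$.

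Each chain therefore conflicts with $O(\tau^2\ell^3)$ others.

By Lemma 6 and (5), a pairwise non-conflicting family of these chains has fewer than $4\ell$ members. Every chain belongs to a given maximal such family or conflicts with one of its members. Hence $|\mathcal C|=O(\tau^2\ell^4)$, and
$$|X|\le(2\ell+1)\,|\mathcal C|=O(\tau^2\ell^5)=m^{o(1)}.\qquad∎$$
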